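\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,sort]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\orc}{\widehat{\theta}}
\newcommand{\est}{\widetilde{\theta}}
\newcommand{\pil}{\theta^{\rm p}}
\title{\textbf{Online Updating Huber Regression at the Optimal Distance from the Oracle Estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online updating estimator replaces a data stream by a small summary, and is judged by how close it stays to the Oracle estimator computed from all $N$ observations. For Huber regression, existing theory gives first-order equivalence, and related renewable estimators have been shown to come within $O_p(1/N)$. This paper determines the smallest distance that a given amount of storage allows. For a fixed number $p$ of covariates, we construct a one-pass estimator that stores $B$ bits and, at any prescribed confidence level, lies within a constant times
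\[
N^{-1}B^{-(p+3)/(2p)}
\]
of the Oracle. This holds for $\log N\lesssim B\lesssim\sqrt N$, with no condition on the number or sizes of the batches and no moment condition on the errors. For continuous designs, regular error densities and batches of at most $B^2$ observations, we prove that no $B$-bit procedure does better, even if it knows the laws of the covariates and errors. The two bounds agree up to a constant factor. Already with $O(\log N)$ bits, the estimator has the Oracle's normal limit and differs from the Oracle by $o_p(1/N)$.
\end{abstract}

\noindent\textbf{Keywords:} online updating; Huber regression; data streams; Oracle equivalence; memory lower bound

\section{Introduction}

\subsection{Background}

When observations arrive faster than they can be stored, a regression must be fitted from a running summary. Least squares loses nothing in this way, because its score is linear in the parameter, but it is fragile under heavy-tailed errors. Huber regression \citep{huber} is robust to such errors. Its score, however, gains two kinks with every observation, and a summary of fixed size must forget most of them. It is therefore natural to ask how close an online estimator can come to the Oracle Huber estimator, and what each gain in accuracy costs in storage.

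\subsection{Related Works}

Earlier work falls into three groups. The first combines estimators fitted to separate batches \citep{schifano,wang}. Our starting point is the estimator of \citet{tao}, which averages batchwise Huber estimators with their Gram matrices as weights. Their main theorem states that it has the Oracle's normal limit when the $b$ batches have comparable sizes and $b=o(\sqrt N)$. The remainder stated in their proof is $O_p(b/N)$.

The second group updates a single estimate recursively. Stochastic gradient methods can match the full-data estimator to first order without large batches \citep{polyak,frostig}. \citet{luo} linearize the scores of past batches and state a distance of $O_p(1/N)$ from the Oracle in generalized linear models. \citet{jiang} adapt this approach to a smoothed Huber score and recover the Oracle's asymptotic properties, and \citet{liu} give a Bahadur representation for an online Newton method with a smoothed Huber loss. For expectile regression, whose score is also piecewise linear, \citet{cao} obtain the distance $O_p(1/N)$ with bounded covariates and a diverging first batch. The order $1/N$ is the smallest that we know of in this literature. Polynomial summaries of higher degree have been used for smooth likelihoods by \citet{huggins}.

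The third group compresses nonsmooth objectives. Keeping only the observations near a preliminary fit is an idea of \citet{munro} for the median and of \citet{portnoy} for quantile regression. The exponent $(p+3)/(2p)$ is known from the approximation of averages of absolute values of affine functions on $\R^p$ \citep{blm,matousek,siegel}, and from the $L_2$ metric entropy of such averages \citep{siegelxu}. The closest work is that of \citet{llw}, who improve on \citet{andoni}. They show that evaluating an average of hinge functions to accuracy $\eta$ takes space $\eta^{-2p/(p+3)}$, up to logarithmic factors, for worst-case data and queries.

\subsection{Motivations}

The first two groups leave open whether $1/N$ can be improved for Huber regression. The third does not settle the matter either. A worst-case sketch of the average score gives accuracy of about $B^{-(p+3)/(2p)}$, without the factor $1/N$. Its lower bound uses specially placed data and many queries, whereas our data are independent and only one root is required.

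This paper makes two contributions. First, we replace the asymptotic equivalence of \citet{tao} by the bound $N^{-1}B^{-(p+3)/(2p)}$, valid for every batch schedule. The estimator combines shrinking windows with a multiscale sketch. To avoid logarithmic losses, it concentrates its memory on the part of the stream near observation $B^2$ and uses an exact cancellation of bias on the later part. Second, we prove a matching lower bound for each fixed regular law of the data, including Gaussian covariates with Gaussian errors.

Section 2 describes the model and the estimator. Section 3 proves the accuracy bound, the storage bound and the lower bound. Section 4 discusses the limits of the results.

\section{Methodology}

\subsection{Notation and Oracle Estimator}

The data arrive in batches $D_1,\dots,D_b$ of nonrandom sizes $n_1,\dots,n_b\ge1$. Put $N_t=n_1+\dots+n_t$ and $N=N_b$. In order of arrival, the observations satisfy
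\[
y_i=x_i^T\theta_0+\epsilon_i,\qquad i=1,\dots,N,
\]
where the pairs $(x_i,\epsilon_i)\in\R^p\times\R$ are independent copies of $(x,\epsilon)$. The dimension $p$ is fixed, and $\theta_0\in\Theta=[-R,R]^p$ for a known integer $R\ge1$. For a fixed threshold $k>0$, the derivative of the Huber loss and the full-data score are
\begin{equation}\label{score}
\psi(v)=\tfrac12\big(|v+k|-|v-k|\big),\qquad S(\theta)=\sum_{i=1}^N x_i\psi(y_i-x_i^T\theta).
\end{equation}
The Oracle estimator $\orc$ is a measurable choice of a zero of $S$. We use the following conditions.

\medskip
(N1) $\E[x\psi(\epsilon)]=0$, and $H=\E[xx^TI(|\epsilon|<k)]$ is positive definite.

(N2) $\E\|x\|^5<\infty$.

(N3) Given $x$, the error has a density satisfying $f(v\mid x)\le C$ and $|f(v\mid x)-f(v'\mid x)|\le C|v-v'|^{1/2}$.
\medskip

The errors may be asymmetric, heteroscedastic or without a mean. Throughout, $C$ denotes constants that depend only on $p,k,R$ and the law of $(x,\epsilon)$. The norm $\|\cdot\|$ is Euclidean, and $\BB(\theta,r)$ is a closed Euclidean ball.

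A \emph{$B$-bit procedure} starts from a fixed state $\sigma_0$ and computes
\[
\sigma_t=F_t(\sigma_{t-1},D_t,U)\in\{0,1\}^B\quad(t<b),\qquad T=F_b(\sigma_{b-1},D_b,U)\in\R^p.
\]
The maps $F_t$ are arbitrary measurable maps, and $U$ is a random seed independent of the data. Thus only what is carried between batches is charged. Our estimator needs less freedom than this: it reads one observation at a time and never reuses a random number.

Call a map $F$ \emph{$M$-monotone} on a set if $-F$ is the gradient of a differentiable convex function on $\R^p$ and $\langle F(\theta)-F(\theta'),\theta'-\theta\rangle\ge M\|\theta-\theta'\|^2$ on that set.

\begin{lemma}\label{curv}
(a) Under (N1) and $\E\|x\|^2<\infty$, there are constants $\varrho,\mu,\mu_1>0$ such that $S$ is $\mu N$-monotone on $\BB(\theta_0,\varrho)$ with probability at least $1-C/N$, and
\[
\langle\E[x\psi(y-x^T\theta)],\theta_0-\theta\rangle\ge\mu_1\|\theta-\theta_0\|^2\qquad(\theta\in\Theta).
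\]
(b) If $F$ is $M$-monotone on $\BB(\theta,\varrho/2)$ and $\|F(\theta)-v\|<M\varrho/2$, then $F(\theta')=v$ has exactly one solution in $\R^p$, and $\|\theta'-\theta\|\le\|F(\theta)-v\|/M$.
\end{lemma}

\begin{proof}
(a) By dominated convergence, choose $\varrho,\mu$ with $\E[xx^TI(|\epsilon|+\varrho\|x\|<k)]\succeq2\mu I_p$. An observation with $|\epsilon_i|+\varrho\|x_i\|<k$ has a quadratic loss on the ball, and all other losses are convex. These observations have bounded covariates, so Chebyshev's inequality gives the first claim. The expected score vanishes at $\theta_0$ and is $2\mu$-monotone on the ball. By convexity along rays, the inner product is at least $2\mu\|\theta-\theta_0\|\min(\varrho,\|\theta-\theta_0\|)$, which gives the second claim.

(b) The convex function with gradient $v-F$ has a positive outward derivative on the boundary of the ball. It therefore has an interior minimizer, which is its only global minimizer by strong convexity on the ball. The bound follows from $M$-monotonicity.
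\end{proof}

\subsection{Sketched Online Updating Huber Estimator}

The estimator has a size parameter $m=2^a$, where $a\ge0$ is an integer, and a confidence parameter $\lambda\ge1$. Let $\mathrm{rd}(v)$ round each coordinate of $v$ at random to one of its neighbouring integers, so that $\E\,\mathrm{rd}(v)=v$. Each call uses fresh randomness.

\paragraph{Windows.} A projected stochastic gradient sequence serves as a pilot. Set $\pil_0=0$ and
\begin{equation}\label{pilot}
\pil_i=\frac1i\,\mathrm{rd}\Big(i\,\mathrm{Proj}_\Theta\Big\{\pil_{i-1}+\frac\lambda i\,x_i\psi(y_i-x_i^T\pil_{i-1})\Big\}\Big)\in\Theta.
\end{equation}
Epoch $j$ consists of the observations with $4^j\le i<4^{j+1}$, for $0\le j\le J=\lfloor\log_4N\rfloor$. Define
\[
\lambda_j=\lambda(1+|j-a|),\qquad r_j=\lambda_j^22^{-j},\qquad \bar\theta_j=\pil_{4^j-1},\qquad W_j=\{\bar\theta_j+r_ju:\|u\|_1\le1\}.
\]
The score of epoch $j$ is recorded only on the window $W_j$. With $L=\lceil a/p\rceil$, the number of resolution levels used for this epoch is
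\[
L_j=L+a-j\quad(j\le a),\qquad L_j=\max\{0,L-\lfloor(j-a)/4\rfloor\}\quad(j>a).
\]

By Eq.~\eqref{score}, an observation of epoch $j$ with $x_i\ne0$ contributes two \emph{terms} to the score, indexed by $s=\pm1$. At $\theta=\bar\theta_j+r_ju$, the term is $r_jw\,\phi_u(z)$, where $z=(\tau,\xi)$ and
\begin{equation}\label{term}
\phi_u(z)=|\tau-\xi^Tu|,\qquad \tau=\frac{y_i+sk-x_i^T\bar\theta_j}{r_j\|x_i\|_\infty},\qquad \xi=\frac{x_i}{\|x_i\|_\infty},\qquad w=\frac s2\|x_i\|_\infty x_i.
\end{equation}
Call the term \emph{active} if $|\tau|\le1$. An inactive term is affine on $W_j$, since $|\xi^Tu|\le1$ there.

\paragraph{Multiscale expansion.} Assign each $\xi$ to one of the $2p$ facets of $[-1,1]^p$ by a fixed rule. For an active term, $z$ then lies in one of $2p$ cubes of the form $[-1,1]\times\text{facet}$, each of dimension $p$. Let $\mathcal Q_\ell$ be the product partition of these cubes into dyadic cells of side $2^{1-\ell}$. On each cell, let $\Pi_\ell$ be the Lebesgue $L_2$ projection onto polynomials of degree at most two in each coordinate. This is the piecewise polynomial multiresolution of \citet{alpert}. For $\ell\ge1$ and $z\in Q\in\mathcal Q_\ell$, write
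\begin{equation}\label{detail}
(\Pi_\ell-\Pi_{\ell-1})\phi_u(z)=\sum_{\alpha\in\{0,1,2\}^p}\beta_{Q,\alpha}(u)\,z_Q^\alpha,
\end{equation}
where $z_Q\in[-1,1]^p$ denotes the rescaled coordinates of $z$ in $Q$. The functions $\beta_{Q,\alpha}$ are continuous on $\R^p$ and do not depend on the data.

\begin{lemma}\label{proj}
The following hold for $\|u\|_1\le1$ and $|\tau|\le1$.

(a) $\Pi_0\phi_u(z)$ is a polynomial in $u$ of degree at most four, with coefficients bounded by $C$.

(b) For $z\in Q\in\mathcal Q_\ell$, the functions $u\mapsto(\Pi_\ell\phi_u-\phi_u)(z)$ and, when $\ell\ge1$, $u\mapsto\beta_{Q,\alpha}(u)$ are $C$-Lipschitz and bounded by $C2^{-\ell}$. They vanish when $|\tau-\xi^Tu|>2^{3-\ell}$.

(c) $\int_{-1}^1(\Pi_\ell\phi_u-\phi_u)(\tau,\xi)\,d\tau=0$ for every $\xi$ and $\ell\ge0$.
\end{lemma}

\begin{proof}
For $l\le2$ and $|v|\le1$, the integral $\int_{-1}^1\tau^l|\tau-v|\,d\tau$ is a polynomial in $v$ of degree at most four. This gives (a).

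For (b), scaling shows that the local coefficients of a projection are bounded by $C$ times the supremum of the projected function on the cell. Together with $|\phi_u-\phi_{u'}|\le\|u-u'\|_1$, this gives the Lipschitz bound. The function $\tau-\xi^Tu$ oscillates by at most $2^{3-\ell}$ on the parent of $Q$, taken to be $Q$ itself when $\ell=0$. If $|\tau-\xi^Tu|>2^{3-\ell}$, then $\phi_u$ is affine on the parent and the projections reproduce it. Otherwise $\phi_u\le2^{4-\ell}$ on the parent.

For (c), $\Pi_\ell$ is the product of a projection in $\tau$, which preserves integrals over $\tau$, and a projection in $\xi$. The latter reproduces $\int_{-1}^1\phi_u\,d\tau=1+(\xi^Tu)^2$.
\end{proof}

\paragraph{Summary and estimator.} The summary holds one $\R^p$-valued polynomial $P(\theta)$ of degree at most four, together with integer vectors $Z_{j,Q,\alpha}$, which we call counters. Algorithm~\ref{alg} updates them. They define the surrogate score
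\[
\widetilde S(\theta)=P(\theta)+\sum_{j=0}^Jr_j\sum_{\ell=1}^{L_j}4^{\ell-L_j}\sum_{Q\in\mathcal Q_\ell}\sum_\alpha Z_{j,Q,\alpha}\,\beta_{Q,\alpha}\Big(\frac{\theta-\bar\theta_j}{r_j}\Big).
\]
The estimator is a measurable choice of
\begin{equation}\label{estimator}
\est\in\arg\min_{\theta\in W}\|\widetilde S(\theta)\|,\qquad W=\Big\{\theta:\|\theta-\pil_N\|_1\le\frac{\lambda^2}{3\sqrt N}\Big\}.
\end{equation}
It does not depend on how the stream is divided into batches.

\begin{algorithm}[ht]
\caption{Sketched online updating for Huber regression}\label{alg}
\textbf{Input:} the stream $(x_i,y_i)$ and the parameters $m,\lambda$\\
\textbf{Output:} the estimator $\est$
\begin{algorithmic}[1]
\State set $P$, all counters and $\pil_0$ to zero
\For{$i=1,\dots,N$, with $j=\lfloor\log_4i\rfloor$}
\State if $i=4^j$, store $\bar\theta_j=\pil_{i-1}$ and discard any earlier centre $\bar\theta_{j'}$ with $L_{j'}=0$
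\For{each term $(w,z)$ of observation $i$, writing $u=(\theta-\bar\theta_j)/r_j$}
\If{the term is inactive}
\State add $r_jw\,\mathrm{sign}(\tau)(\tau-\xi^Tu)$ to $P(\theta)$
\Else
\State add the polynomial $r_jw\,\Pi_0\phi_u(z)$ of Lemma~\ref{proj}(a) to $P(\theta)$
\For{$\ell=1,\dots,L_j$, the cell $Q\in\mathcal Q_\ell$ containing $z$, and all $\alpha$}
\State add $\mathrm{rd}(4^{L_j-\ell}w\,z_Q^\alpha)$ to $Z_{j,Q,\alpha}$
\EndFor
\EndIf
\EndFor
\State round the coefficients of $P$ to the nearest multiples of $(mi)^{-2}$
\State update the pilot by Eq.~\eqref{pilot}
\EndFor
\State \Return $\est$ from Eq.~\eqref{estimator}
\end{algorithmic}
\end{algorithm}

\section{Properties of the Online Updating Estimator}

Two further conditions are needed for the lower bound only.

\medskip
(N4) The error is independent of $x$. Its density satisfies $f(k)>0$ and $\int\{f(y-v)^{1/2}-f(y)^{1/2}\}^2dy\le Cv^2$ for all $v$.

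(N5) On $\{x\neq0\}$, the law of $x/\|x\|$ has a nonzero absolutely continuous part with respect to the uniform measure on the unit sphere.
\medskip

The integral bound in (N4) follows from finite Fisher information. Condition (N5) holds if $x$ has a density, or consists of an intercept and a vector with a density. For example, a standard Gaussian design with independent normal, Student or Cauchy errors satisfies (N1)--(N5).

For a given batch schedule, let $\mathcal D_\delta(N,B)$ be the infimum of the numbers $\eta$ for which some $B$-bit procedure satisfies $\sup_{\theta_0\in\Theta}\PP_{\theta_0}(\|T-\orc\|>\eta)\le\delta$. Our main result is the following.

\begin{theorem}\label{main}
Under (N1)--(N5) there is a constant $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$ and a suitable constant $C_\delta$,
\[
\frac{1}{C_\delta}\,N^{-1}B^{-\frac{p+3}{2p}}\ \le\ \mathcal D_\delta(N,B)\ \le\ C_\delta\,N^{-1}B^{-\frac{p+3}{2p}}
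\]
whenever $N\ge2$, $C_\delta\log N\le B\le\sqrt N/C_\delta$ and $\max_tn_t\le B^2$. The upper bound is attained by Algorithm~\ref{alg}. It needs only (N1)--(N3), and holds for every $\delta\in(0,1)$ and every batch schedule.
\end{theorem}

We derive it at the end of this section from Theorems~\ref{upper}--\ref{lower}.

\subsection{Distance to the Oracle Estimator}

\begin{theorem}\label{upper}
Under (N1)--(N3) there is a constant $\lambda_0$ with the following property. If $\lambda_0\le\lambda\le\log N$, $m\le\sqrt N$ and $\theta_0\in\Theta$, then
\[
\PP\Big(\|\est-\orc\|>\lambda^{13}N^{-1}m^{-\frac{p+3}{2p}}\Big)\le\frac C\lambda.
\]
\end{theorem}

\begin{proof}
Since $N\ge e^{\lambda_0}$, taking $\lambda_0$ large also makes $N$ large. Note that $L\le a\le J$ and $\lambda_j\le C\log^2N$.

\emph{Step 1: a good event.} Let $v_i=\E\|\pil_i-\theta_0\|^2$ and take $\lambda_0\ge1/\mu_1$. Projection does not increase the distance to $\theta_0$, and rounding adds at most $p/i^2$ to its mean square. Lemma~\ref{curv}(a) gives $v_i\le(1-2/i)v_{i-1}+C\lambda^2/i^2$. By induction, $v_i\le C\lambda^2/(i+1)$.

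Put $\omega_i=1+\|x_i\|^2$ and $K_j=\lambda_j^42^j$. Let $\mathcal E$ be the event that:
\begin{itemize}
\item[(i)] $S$ is $\mu N$-monotone on $\BB(\theta_0,\varrho)$, $\|S(\theta_0)\|\le\lambda\sqrt N$, and $\sum_i\omega_i\le N^2$;
\item[(ii)] $\|\pil_N-\theta_0\|_1\le\lambda^2/(6\sqrt N)$, and $\|\bar\theta_j-\theta_0\|_1\le r_j/2$ for all $j\le J$;
\item[(iii)] for each $j\le J$, the sum of $\omega_i$ over the active terms of epoch $j$ is at most $K_j$.
\end{itemize}
Given $x_i$ and $\bar\theta_j$, a term is active with probability at most $Cr_j\|x_i\|$. The sum in (iii) therefore has mean at most $C4^jr_j=C\lambda_j^22^j$. Lemma~\ref{curv}(a) and Markov's inequality yield
\[
\PP(\mathcal E^c)\le C/N+C\lambda^{-2}+C\sum_j\lambda_j^{-2}\le C/\lambda.
\]
On $\mathcal E$, Lemma~\ref{curv}(b) gives $\|\orc-\theta_0\|\le\lambda/(\mu\sqrt N)$. Since $r_j\ge\lambda^2/\sqrt N$, it follows that
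\begin{equation}\label{inside}
\orc\in W\subset\BB(\theta_0,\varrho)\cap\bigcap_{j\le J}W_j.
\end{equation}

\emph{Step 2: reduction to one point.} On $W_j$, inactive terms are represented exactly. By Eq.~\eqref{detail}, an active term of observation $i$ is represented with error
\[
e_i(u)=r_jw\,(\Pi_{L_j}\phi_u-\phi_u)(z)+r_j\sum_{\ell=1}^{L_j}4^{\ell-L_j}\sum_\alpha\zeta_{\ell,\alpha}\,\beta_{Q_\ell,\alpha}(u).
\]
Here $Q_\ell\in\mathcal Q_\ell$ contains $z$. The rounding errors $\zeta_{\ell,\alpha}$ have coordinates in $[-1,1]$ and mean zero given the data and the centres. For $u,u'$ in the unit $\ell_1$ ball with $\|u-u'\|_1\le\eta$, Lemma~\ref{proj}(b) gives
\begin{align}
\|e_i(u)\|&\le Cr_j\omega_i\sum_{\ell=0}^{L_j}4^{\ell-L_j}2^{-\ell}I(|\tau-\xi^Tu|\le2^{3-\ell}),\label{size}\\
\|e_i(u')-e_i(u)\|&\le Cr_j\omega_i\,\eta\sum_{\ell=0}^{L_j}4^{\ell-L_j}I(|\tau-\xi^Tu|\le2^{3-\ell}+\eta).\label{lip}
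\end{align}
Let $E_{j,s}$ be the sum of these errors over the active terms of epoch $j$ with sign $s$. On $\mathcal E$ and for $\theta\in W$,
\begin{equation}\label{decomp}
\widetilde S(\theta)-S(\theta)=P_0(\theta)+\sum_{j,s}E_{j,s}\Big(\frac{\theta-\bar\theta_j}{r_j}\Big),
\end{equation}
where $P_0$ is the accumulated rounding error of $P$. Its coefficients are at most $m^{-2}\sum_ii^{-2}$, so $P_0$ and its derivative are bounded by $Cm^{-2}$ on $W$.

By Eq.~\eqref{lip} and (iii), the Lipschitz constant of $\widetilde S-S$ on $W$ is at most $C\sum_jK_j\le C\sqrt N\log^8N\le\mu N/2$. Hence, by (i), Eq.~\eqref{inside} and the definition of $\est$,
\begin{equation}\label{point}
\frac{\mu N}2\|\est-\orc\|\le\|\widetilde S(\est)-\widetilde S(\orc)\|\le2\|\widetilde S(\orc)\|=2\|(\widetilde S-S)(\orc)\|\quad\text{on }\mathcal E.
\end{equation}

\emph{Step 3: decoupling the Oracle from one epoch.} Fix $j$ and $s$. Let $\mathcal I$ be the set of observations of epoch $j$ whose term with sign $s$ is active. Let $\mathcal G$ be generated by $\bar\theta_j$, all covariates, the set $\mathcal I$ and the responses outside $\mathcal I$.

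Replace $y_i$ by $x_i^T\bar\theta_j-sk$ for every $i\in\mathcal I$, and call the resulting full-data score $S^\circ$. Let $\theta^\circ$ be a $\mathcal G$-measurable minimizer of $\|S^\circ\|$ on $W_j\cap\BB(\theta_0,\varrho)$, or $\bar\theta_j$ if this set is empty. On $\mathcal E$ we have $\sup_\theta\|S(\theta)-S^\circ(\theta)\|\le r_jK_j$, and so
\[
\mu N\|\theta^\circ-\orc\|\le\|S(\theta^\circ)\|\le\|S^\circ(\orc)\|+r_jK_j\le2r_jK_j.
\]
Thus the rescaled points $u^\circ=(\theta^\circ-\bar\theta_j)/r_j$ and $\widehat u_j=(\orc-\bar\theta_j)/r_j$ satisfy $\|\widehat u_j-u^\circ\|_1\le\eta_j:=CK_j/N$ on $\mathcal E$.

Let $q_i$ be the density of the offset $\tau_i$ in Eq.~\eqref{term}, given $x_i$ and $\bar\theta_j$. By (N3),
\[
q_i\le Cr_j\|x_i\|,\qquad|q_i(\tau)-q_i(\tau')|\le C(r_j\|x_i\|)^{3/2}|\tau-\tau'|^{1/2}.
\]
Put $\pi_i=\int_{-1}^1q_i$. Given $\mathcal G$, the point $u^\circ$ is fixed, the functions $e_i$ for $i\in\mathcal I$ are independent, and $\tau_i$ has density $q_i/\pi_i$ on $[-1,1]$. We have the three bounds
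\begin{align*}
\pi_i\,\E\big[\|e_i(u^\circ)\|^2\mid\mathcal G\big]&\le Cr_j^3\,\omega_i^{5/2}\,2^{-3L_j},\\
\pi_i\,\big\|\E[e_i(u^\circ)\mid\mathcal G]\big\|&\le Cr_j^{5/2}\omega_i^{7/4}\,2^{-5L_j/2},\\
\pi_i\,\E\big[I(\mathcal E)\|e_i(\widehat u_j)-e_i(u^\circ)\|\mid\mathcal G\big]&\le Cr_j^2\,\omega_i^{3/2}\,\eta_j(2^{-L_j}+\eta_j).
\end{align*}
The first follows from Eq.~\eqref{size} and Minkowski's inequality. For the second, the rounding errors have mean zero, and Lemma~\ref{proj}(c) lets us replace $q_i(\tau)$ by $q_i(\tau)-q_i(\xi_i^Tu^\circ)$ in the remaining integral. By Lemma~\ref{proj}(b), the projection error is at most $C2^{-L_j}$ and vanishes unless $|\tau-\xi_i^Tu^\circ|\le2^{3-L_j}$. The H\"older bound on $q_i$ then applies. The third follows by integrating Eq.~\eqref{lip} with $u=u^\circ$ and $\eta=\eta_j$.

For any $g\ge0$ we have $\E\sum_{i\in\mathcal I}g(x_i)/\pi_i\le4^{j+1}\E g(x)$. Adding the conditional variances, the biases and the third bounds over $\mathcal I$, and using (N2), we obtain
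\begin{equation}\label{epoch}
\E\big[I(\mathcal E)\|E_{j,s}(\widehat u_j)\|\big]\le C\lambda_j^5\,2^{-j/2-3L_j/2}+C\lambda_j^4\,\eta_j(2^{-L_j}+\eta_j).
\end{equation}

\emph{Step 4: summing over epochs.} Put $\Delta=2^{-a/2-3L/2}\le m^{-(p+3)/(2p)}$. The definition of $L_j$ gives
\[
2^{-j/2-3L_j/2}\le2^{-|j-a|/8}\Delta,\qquad2^{-L_j}\le2^{-L+|j-a|/4}.
\]
Since $N\ge\max(4^a,4^j)$, we have $\eta_j\le C\lambda_j^42^{-a-|j-a|}$. Also $2^{-2a}\le2^{-a-L}\le\Delta$, because $L\le a$. The right side of Eq.~\eqref{epoch} is therefore at most $C\lambda_j^{12}2^{-|j-a|/8}\Delta$, and its sum over $j$ and $s$ is at most $C\lambda^{12}\Delta$. As $(p+3)/(2p)\le2$, Eqs.~\eqref{decomp} and \eqref{point} give
\[
\E\big[I(\mathcal E)\|\est-\orc\|\big]\le C\lambda^{12}N^{-1}m^{-(p+3)/(2p)}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Storage Complexity and Asymptotic Normality}

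\begin{theorem}\label{storage}
In the setting of Theorem~\ref{upper}, the state of Algorithm~\ref{alg} can be encoded so that, on $\mathcal E$, it never occupies more than $C(\lambda^6m+\log N)$ bits. Here $C$ depends only on $p,k,R$.
\end{theorem}

\begin{proof}
The index $i$, the pilot and the current centre take $C\log N$ bits. A centre $\bar\theta_j$ takes $C(j+1)$ bits, and is kept after its epoch only if $L_j\ge1$, which implies $j\le5a$. These centres take $C(a+1)^2\le Cm$ bits in total.

Next consider $P$. If $|y_i-x_i^T\bar\theta_j|>k+r_j\|x_i\|_\infty$, both terms of the observation are inactive and their sum is $\pm kx_i$. Otherwise $|y_i|\le k+(C+r_j)\|x_i\|$. Since $N^{-1/2}\le r_j\le C\log^4N$, Lemma~\ref{proj}(a) shows in both cases that the observation changes each coefficient by at most $CN^2\omega_i$. By (i), the coefficients stay below $CN^4$ in absolute value. They are multiples of $(mi)^{-2}$, so they take $C\log N$ bits.

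The counters of epoch $j$ and level $\ell\ge1$ form an integer vector of length $d=2p^23^p2^{p\ell}$. By (iii), at all times this vector has at most $q=\min(d,\lceil CK_j\rceil)$ nonzero entries and $\ell_1$ norm at most $A=\lceil C4^{L_j-\ell}K_j\rceil$. The number of such vectors is at most
\[
\binom dq2^q\binom{A+q}q\le\Big\{2e^2\,\frac dq\Big(1+\frac Aq\Big)\Big\}^q.
\]
We store the index of the vector in this list. Since $|pL_j-j|\le C\lambda_j$, this takes at most
\[
C\lambda_j^4\min(2^{p\ell},2^j)\,(\lambda_j+L_j-\ell)
\]
bits. At most $C\lambda_j$ levels have $p\ell>j$, and below them the factor $2^{p\ell}$ decreases geometrically. An epoch with $L_j\ge1$ therefore takes at most
\[
C\lambda_j^6\min(2^{pL_j},2^j)\le C\lambda_j^6\,2^{-|j-a|/4}m
\]
bits. The sum over $j$ is at most $C\lambda^6m$.
\end{proof}

From now on, the algorithm stops and returns zero if its state leaves the ranges encoded above. The storage bound then holds on every stream. Theorem~\ref{upper} is unchanged, because stopping cannot occur on $\mathcal E$.

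\begin{corollary}\label{clt}
Assume (N1)--(N3). Take $\lambda=\log\log N$, and let $m$ be the largest power of two not exceeding $\max(1,\lambda^{-6}\log N)$. For every batch schedule, the algorithm stores $O(\log N)$ bits and
\[
\|\est-\orc\|=o_p\Big(\frac1{N\sqrt{\log N}}\Big),\qquad\sqrt N(\est-\theta_0)\xrightarrow{d}\mathcal N\big(0,H^{-1}\E[xx^T\psi(\epsilon)^2]H^{-1}\big).
\]
\end{corollary}

\begin{proof}
The storage and distance bounds follow from Theorems~\ref{upper} and \ref{storage}, since $(p+3)/(2p)>1/2$. The Oracle is consistent by Lemma~\ref{curv}. Its estimating function has the square-integrable Lipschitz constant $\|x\|^2$, and its expected score has the nonsingular derivative $-H$ at $\theta_0$. These are the conditions under which \citet[Theorem~5.21]{vdv} gives the stated limit for $\orc$. The distance bound transfers it to $\est$.
\end{proof}

When $\epsilon$ is independent of $x$, the limiting covariance is $\E(\psi^2)\{\E(\psi')\}^{-2}(\E xx^T)^{-1}$, as in \citet{tao}.

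\begin{remark}
Conditions (N2) and (N3) ask for more than \citet{tao} list, but their full strength is needed only for the sharp rate. For the normal limit, (N1), a bounded conditional density and $\E\|x\|^{2+\gamma}<\infty$ for some $\gamma\in(0,1]$ suffice to give $\est-\orc=o_p(N^{-1/2})$. Indeed, take $\lambda=\log\log N$ and $m=1$, so that there are no counters. Events (i) and (ii) still have probability tending to one, and on them $\mu N\|\est-\orc\|\le2\sup_W\|\widetilde S-S\|$. A term is active with conditional probability at most $C(r_j\|x_i\|)^\gamma$. By Eq.~\eqref{size}, the supremum is $O_p(\sum_j4^jr_j^{1+\gamma})=o_p(\sqrt N)$.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{lower}
Under (N1)--(N5) there are constants $c,\delta_0>0$ with the following property. Let $B\ge1$, and suppose that some batch boundary $n=N_t$ satisfies $B^2/c\le n\le cN$. Then every $B$-bit procedure, even one that depends on the law of $(x,\epsilon)$, satisfies
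\[
\sup_{\theta_0\in\Theta}\PP_{\theta_0}\Big(\|T-\orc\|>c\,N^{-1}n^{-1/4}B^{-3/(2p)}\Big)>\delta_0.
\]
\end{theorem}

The idea is to restart the procedure from its state at time $n$ on many shifted copies of the remaining stream. If it is accurate, its outputs reveal the fine fluctuations of the score of the first $n$ observations. A state of $B$ bits cannot carry that much information.

\begin{proof}
We choose $\delta\in(0,1)$ small, then $\kappa$ large, and then $c$ small. The constants $C$ do not depend on these choices. Notation introduced here is local to the proof. Put
\[
r=\delta/\sqrt n,\qquad K=nr,\qquad h=(\kappa B)^{-1/p},\qquad\eta=c\,n^{-1/4}B^{-3/(2p)}.
\]
The choices make $r$, $h$ and $1/N$ as small as needed, and ensure $Kh^p\ge1$. Suppose, for a contradiction, that $\PP_{\theta_0}(\|T-\orc\|>\eta/N)\le\delta$ for every $\theta_0\in\Theta$.

\emph{Step 1: hybrid streams.} Let $D$ consist of $n$ observations generated with parameter $0$. Draw $(x_i,\epsilon_i)_{n<i\le N}$ independently, and let $D'_\vartheta$ be the observations $(x_i,x_i^T\vartheta+\epsilon_i)_{n<i\le N}$. Call $\vartheta$ \emph{bad} if, on the stream $(D,D'_\vartheta)$, the output is farther than $\eta/N$ from the Oracle of that stream.

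By (N4) and the subadditivity of squared Hellinger distance, this stream is within total variation distance $C\sqrt n\|\vartheta\|$ of a stream generated entirely with parameter $\vartheta$. Hence
\begin{equation}\label{bad}
\E\,\mathrm{vol}\{\vartheta\in\BB(0,3r):\vartheta\text{ is bad}\}\le C\delta r^p.
\end{equation}

\emph{Step 2: hidden signs.} Write $\xi=x/\|x\|$, and let the superscript $1$ denote a first coordinate. By (N5), there is a set $\mathcal X$ of positive probability on which $\|x\|\le C$ and $|x^1|\ge1/C$, and for which the measure $\PP(x\in\mathcal X,\ \xi\in\cdot\,)$ has a bounded density on the sphere.

Call $i\le n$ \emph{marked} if $x_i\in\mathcal X$ and $\tau_i=(y_i-k)/(r\|x_i\|)\in[-2,2]$. Given $x_i\in\mathcal X$, the density of $\tau_i$ lies between $r/C$ and $Cr$ on this interval, since $f$ is continuous and $f(k)>0$.

We generate $D$ as follows. First draw the covariates, the marks and the unmarked responses. For each marked $i$, draw two independent candidates $y_i^+,y_i^-$ from the conditional law of $y_i$, with offsets $\tau_i^+,\tau_i^-$. Finally draw independent fair signs $s_1,\dots,s_n$, and set $y_i=y_i^{s_i}$ for marked $i$. Let $\mathcal F$ be generated by everything except these signs, including the later pairs $(x_i,\epsilon_i)$ and the seed $U$.

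The score of $D$ is $\bar S+V$, where $\bar S$ is its conditional mean given $\mathcal F$ and
\[
V(\theta)=\frac12\sum_{i\text{ marked}}s_ix_i\big\{\psi(y_i^+-x_i^T\theta)-\psi(y_i^--x_i^T\theta)\big\}.
\]
Let $\Lambda$ be the Lipschitz constant of $V$ on $\R^p$. For every fixed $\theta$,
\begin{equation}\label{Vbounds}
\|V(\theta)\|\le Cnr,\qquad\E\|V(\theta)\|^2\le CKr^2,\qquad\E\Lambda\le C\sqrt K.
\end{equation}
The first two bounds hold because each summand has norm at most $Cr$ and the expected number of marks is at most $CK$. For the third we use a standard fact. If $\mathcal C$ is a class of sets of VC dimension $v\ge1$, then for fixed points $z_i$ and weights $w_i$,
\[
\E\sup_{A\in\mathcal C}\Big|\sum_is_iw_iI(z_i\in A)\Big|\le C\Big(v\sum_iw_i^2\Big)^{1/2}
\]
\citep[Corollary~2.2.8 and Theorem~2.6.4]{vw}. The map $V$ is continuous and piecewise affine. Each entry of its Jacobian is a difference of two such sums over the marked indices, with bounded weights and with the slabs $\{(x,y):|y-x^T\theta|<k\}$ as the class of sets.

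\emph{Step 3: recovering $V$ from the state.} Put $G(v)=\sum_{i>n}x_i\psi(\epsilon_i-x_i^Tv)$, so that $D'_\vartheta$ has score $G(\,\cdot-\vartheta)$. Let $\Omega\in\mathcal F$ be the event that $G$ is $(\mu N/2)$-monotone on $\BB(0,\varrho)$ and
\[
\sum_{i\le n}\|x_i\|^2\le\frac n\delta,\qquad\sum_{i\le N}\|x_i\|^2\le\frac N\delta,\qquad\|G(0)\|+\|\bar S(0)\|\le\frac{\sqrt N}\delta.
\]
By Lemma~\ref{curv}(a) and Markov's inequality, $\PP(\Omega^c)\le C\delta$.

Work on $\Omega$, and let $\theta\in\BB(0,2r)$. Then $\|G(0)+\bar S(\theta)\|\le3\sqrt N/\delta$. By Lemma~\ref{curv}(b), the equation $G(v)=-\bar S(\theta)$ has a unique solution $v(\theta)$, and $\|v(\theta)\|\le C/(\delta\sqrt N)\le r$. The map $v$ has Lipschitz constant at most $Cn/(\delta N)\le1/2$. Hence $\vartheta(\theta)=\theta-v(\theta)$ maps $\BB(0,2r)$ injectively into $\BB(0,3r)$, with a $2$-Lipschitz inverse. By Eq.~\eqref{bad},
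\begin{equation}\label{bad2}
\E\big[I(\Omega)\,\mathrm{vol}\{\theta\in\BB(0,2r):\vartheta(\theta)\text{ is bad}\}\big]\le C\delta r^p.
\end{equation}

For $\sigma\in\{0,1\}^B$, let $T_\sigma(\theta)$ be the output when the procedure continues from state $\sigma$ on $D'_{\vartheta(\theta)}$. Define
\[
\Phi_\theta(\cdot)=\bar S(\cdot)+G(\,\cdot-\vartheta(\theta)),\qquad\widehat V_\sigma(\theta)=-\Phi_\theta(T_\sigma(\theta)),
\]
and set $\widehat V_\sigma=0$ outside $\Omega$. These $2^B$ functions are $\mathcal F$-measurable. Let $\sigma^*$ be the actual state after reading $D$.

The stream $(D,D'_{\vartheta(\theta)})$ has score $\Phi_\theta+V$. This score equals $V(\theta)$ at $\theta$ and is $(\mu N/2)$-monotone on $\BB(\theta,\varrho/2)$. By Eq.~\eqref{Vbounds} and Lemma~\ref{curv}(b), its unique zero $\theta'$ satisfies $\|\theta'-\theta\|\le C\|V(\theta)\|/N$. Moreover, $V(\theta')=-\Phi_\theta(\theta')$, and $\Phi_\theta$ is $(N/\delta)$-Lipschitz. If $\vartheta(\theta)$ is not bad, it follows that
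\[
\|\widehat V_{\sigma^*}(\theta)-V(\theta)\|\le\eta/\delta+C\Lambda\|V(\theta)\|/N.
\]
Now let $\theta$ be uniform on $\BB(0,2r)$, independently of everything else. By Eq.~\eqref{Vbounds}, with probability at least $1-C\delta$ we have $\Lambda\|V(\theta)\|\le(\sqrt K/\delta)(r\sqrt K/\delta)=1$. Together with Eq.~\eqref{bad2}, this gives
\begin{equation}\label{decode}
\PP\big(\|\widehat V_{\sigma^*}(\theta)-V(\theta)\|>\eta/\delta+C/N\big)\le C\delta.
\end{equation}

\emph{Step 4: the state predicts finite differences.} Let $\mathbf e$ be the first coordinate vector, and take $\kappa$ so large that $(p+1)h\le1$. For $u\in\BB(0,1)$, define
\[
X(u)=-\frac4{rh}\sum_{l=0}^{p+1}(-1)^l\binom{p+1}lV^1\big(r(u+lh\mathbf e)\big).
\]
Define $\widehat X_\sigma$ in the same way from $\widehat V_\sigma$, and put $\chi_\sigma=\mathrm{sign}(\widehat X_\sigma)$. Since $\psi(k+v)=k+(v-|v|)/2$ for $v\ge-2k$, we have $X=\sum_{i\le n}s_iY_i$. Here $Y_i=0$ for unmarked $i$, and otherwise
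\[
Y_i(u)=g_{x_i}(\tau_i^+-\xi_i^Tu)-g_{x_i}(\tau_i^--\xi_i^Tu),\qquad g_x(v)=\frac{\|x\|x^1}h\sum_{l=0}^{p+1}(-1)^l\binom{p+1}l|v-lh\xi^1|.
\]
We can write $g_x(v)=\|x\|x^1|\xi^1|\,g(v/(h\xi^1))$, where $g$ is a fixed nonzero continuous function supported on $[0,p+1]$. For $x\in\mathcal X$, therefore, $|g_x|\le C$, the support of $g_x$ lies in $\{|v|\le(p+1)h\}$, and $\int g_x^2\ge h/C$.

Given $x_i$ and a mark, each offset has density between $1/C$ and $C$ on $[-2,2]$. The conditional variance of $g_{x_i}(\tau_i^+-\xi_i^Tu)$ is thus at least $h/C-Ch^2$. For large $\kappa$, and uniformly in $u$, we obtain
\[
rh/C\le\E Y_i(u)^2\le Crh,\qquad\E Y_i(u)^4\le Crh.
\]
The variables $s_iY_i(u)$ are independent and symmetric, and $Kh\ge1$. Hence $Kh/C\le\E X(u)^2\le CKh$ and $\E X(u)^4\le C(Kh)^2$. H\"older's inequality gives $\E|X(u)|\ge\sqrt{Kh}/C$.

Let $\nu$ be the uniform probability measure on $\BB(0,1)$, and draw $u$ from $\nu$ independently. Each point $r(u+lh\mathbf e)$ has density at most $2^p$ relative to the uniform law on $\BB(0,2r)$. By Eq.~\eqref{decode}, with probability at least $1-C\delta$,
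\[
|\widehat X_{\sigma^*}(u)-X(u)|\le\eta':=\frac{C(\eta/\delta+1/N)}{rh}.
\]
On this event, $\chi_{\sigma^*}(u)X(u)\ge|X(u)|-2\eta'$. On its complement we use the Cauchy--Schwarz inequality, which costs at most $C\sqrt{\delta Kh}$. Fixing $\delta$ small enough, we get
\begin{equation}\label{corrlow}
\E\langle\chi_{\sigma^*},X\rangle_\nu\ge\sqrt{Kh}/C-2\eta',
\end{equation}
where $\langle\cdot,\cdot\rangle_\nu$ is the inner product of $L_2(\nu)$.

\emph{Step 5: $B$ bits cannot predict them.} Let $\Gamma$ be the Gram matrix with entries $\langle Y_i,Y_{i'}\rangle_\nu$. We first bound its Frobenius norm. The second derivative of $g_x$ is a combination of point masses, so its Fourier transform satisfies
\[
|\widehat g_x(\omega)|\le\frac{C|1-e^{\mathrm i\omega h\xi^1}|^{p+1}}{h\omega^2}\le Ch\min(1,|h\omega|)^{p-1}.
\]
In particular, $|\widehat g_x(\omega)|^2\le Ch^{p+1}|\omega|^{p-1}$.

Let $F\in L_2(\nu)$, extended by zero outside the ball. The function $\tau\mapsto\int F(u)g_x(\tau-\xi^Tu)\,du$ has Fourier transform $\widehat g_x(\omega)\widehat F(\omega\xi)$. The density bounds for the offset and the direction, Plancherel's identity and polar coordinates give
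\[
\E\langle F,Y_1\rangle_\nu^2\le Crh^{p+1}\int_{\|\xi\|=1}\int_\R|\omega|^{p-1}|\widehat F(\omega\xi)|^2\,d\omega\,d\xi\le Crh^{p+1}\|F\|_\nu^2.
\]
Each $Y_i$ is bounded and supported on two slabs of width $Ch$, so $\|Y_i\|_\nu^2\le Ch\,I(i\text{ marked})$. Apply the last display conditionally with $F=Y_2$. Since $Kh^p\ge1$,
\begin{equation}\label{gram}
\E\|\Gamma\|_F^2\le Cnrh^2+Cn^2r^2h^{p+2}\le CK^2h^{p+2}=\frac{C(Kh)^2}{\kappa B}.
\end{equation}

Condition on $\mathcal F$. Define $A:\R^n\to L_2(\nu)$ by $Av=\sum_iv_iY_i$, so that $X=As$ and $A^*A=\Gamma$. For $\gamma>0$, let $\Pi$ be the projection onto the eigenvectors of $\Gamma$ with eigenvalues at most $\gamma$. Each $\langle\chi_\sigma,A\Pi s\rangle_\nu$ is a Rademacher sum whose squared coefficients total at most $\gamma$. The maximum of these $2^B$ sums therefore has conditional mean at most $\sqrt{2\gamma B}$. The conditional mean of $\|A(s-\Pi s)\|_\nu^2$ is the sum of the eigenvalues above $\gamma$, which is at most $\|\Gamma\|_F^2/\gamma$. Taking $\gamma=Kh/(\sqrt\kappa B)$ and using Eq.~\eqref{gram}, we find
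\begin{equation}\label{corrup}
\E\langle\chi_{\sigma^*},X\rangle_\nu\le\sqrt{2\gamma B}+\big(\E\|\Gamma\|_F^2/\gamma\big)^{1/2}\le C\kappa^{-1/4}\sqrt{Kh}.
\end{equation}

Fix $\kappa$ so large that Eqs.~\eqref{corrlow} and \eqref{corrup} force $\eta'\ge\sqrt{Kh}/C$. This says that
\[
\frac\eta\delta+\frac1N\ge\frac{rh\sqrt{Kh}}C=\frac{\delta^{3/2}\kappa^{-3/(2p)}}C\,n^{-1/4}B^{-3/(2p)}.
\]
Since $B^2\le n\le cN$, we have $1/N\le c/n\le\eta$. The left side is therefore at most $(2c/\delta)n^{-1/4}B^{-3/(2p)}$, which is a contradiction for small $c$. The theorem holds with $\delta_0=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound, fix $\lambda\ge\lambda_0$ so large that the probability in Theorem~\ref{upper} is at most $\delta$. Let $m$ be the largest power of two for which the bound in Theorem~\ref{storage} is at most $B$. For large $C_\delta$, the assumed range of $B$ ensures $\lambda\le\log N$ and $B/(C\lambda^6)\le m\le\sqrt N$. Theorem~\ref{upper} gives the claim.

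For the lower bound, let $n$ be the first batch boundary that is at least $B^2/c$, where we may assume $c\le1$. Since the batches have size at most $B^2$, we have $n\le2B^2/c\le cN$ for large $C_\delta$. Theorem~\ref{lower} now gives a constant multiple of $N^{-1}B^{-1/2-3/(2p)}$.
\end{proof}

\section{Conclusions and Discussions}

We have shown that the best distance between a $B$-bit online estimator and the Oracle Huber estimator is of exact order $N^{-1}B^{-(p+3)/(2p)}$. This is $N^{-1}B^{-2}$ for a location parameter, and $N^{-1}B^{-7/8}$ for the four-dimensional homoscedastic Gaussian model simulated by \citet{tao}. Both proofs identify the same bottleneck. Near observation $B^2$, the number of kinks that may still matter first exceeds the available memory.

The upper end of the range of $B$ is natural. With $a=J$, there are at most $\sum_jK_j\le C\lambda^4\sqrt N$ active terms on $\mathcal E$. Keeping them and $P$ as unrounded real numbers reproduces the Oracle exactly, much as in the median algorithm of \citet{munro}.

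Several questions remain. First, for batches much larger than $B^2$, Theorems~\ref{upper} and \ref{lower} both apply but no longer match. Second, the lower bound is proved at a sufficiently high fixed confidence level, and it excludes purely discrete designs. Third, the dimension and the threshold $k$ are fixed, and the sketch has constants that grow exponentially with $p$. Finally, our results concern storage and accuracy. We have not optimized the constants or the cost of solving Eq.~\eqref{estimator}, and we report no numerical study.

\end{document}
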